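# Averaging Is Slower than Flooding: Tight Lower Bounds for Multi-Stage Hybrid Federated Learning over Time-Varying Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-stage hybrid federated learning aggregates models through a hierarchy of clusters. Each cluster runs a few device-to-device (D2D) rounds over a time-varying graph, and its parent then hears from one member. Let $\tau$ be the number of global iterations within which every node can reach the server, and let $\kappa$ be the condition number of the global loss. If nodes could forward tables of all the vectors they have seen, training to accuracy $\epsilon$ would take $O(\tau\sqrt\kappa\log(1/\epsilon))$ global iterations. We determine what is lost when a message holds only $s$ model-sized vectors. For large networks of $N$ nodes, the minimax complexity of randomized linear-span algorithms is

$$\Theta\!\left(\tau\,\frac{\log N}{\log(s+1)}\,\sqrt{\kappa}\,\log\frac1\epsilon\right).$$

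Our main result is the lower bound. It shows that each layer of the hierarchy can force an additional delay, even when memory, local computation, and control messages are unlimited. The same characterization holds for serverless optimization over always-connected time-varying graphs, with $\tau$ replaced by the dynamic diameter. For exact summation, we also prove an information-theoretic bound against arbitrary encodings, which is tight for $s\ge\log N$.

## I. Introduction

Federated learning trains a machine learning (ML) model on data that stays at the end devices [2]. In a fog network, several layers of nodes separate those devices from the server, and transmissions between layers are expensive.

Hosseinalipour *et al.* [1] introduced multi-stage hybrid federated learning (`MH-FL`) for this setting. The members of a cluster exchange parameters over D2D links, the parent samples one of them, and the procedure repeats up the hierarchy. The D2D graphs may change at every global iteration. The analysis in [1] bounds the aggregation error that builds up across the layers and controls it by adding D2D rounds.

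### A. The Price of Not Forwarding Tables

This error comes from a design decision [1, Sec. II-D]. Nodes could relay a *table* of every parameter vector they have seen. Aggregation would then be exact whenever each sampled node has heard from its whole cluster, regardless of the number of layers. Tables are too large for modern models, so `MH-FL` sends one vector per message and uses linear consensus.

Is the resulting loss a weakness of consensus, or is it unavoidable? More precisely, *can an algorithm with model-sized messages learn as fast as one that forwards tables?*

Neither obvious obstacle suffices to rule this out. If the topology is known in advance, one vector per message is enough to add the inputs along a tree. If messages are unlimited, an unknown topology is harmless. We show that the two restrictions together cost a factor proportional to the depth of the network, which can be logarithmic in its size.

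### B. Related Work

Work on semi-decentralized learning after [1] has added local updates and gradient tracking [3]–[5]. These results are upper bounds expressed through the mixing rates of the D2D graphs.

The standard lower bounds for distributed convex optimization split Nesterov's chain function between distant nodes [6]–[9]. For time-varying graphs whose Laplacians have condition number $\chi$, Kovalev *et al.* [8] prove $\Omega(\chi\sqrt\kappa\log(1/\epsilon))$. The closest result to ours is due to Yarmoshik and Klimenko [9]. They work with the global condition number, as we do, and gain a factor $\log(N/\chi)$ from the diameter of an expander.

These bounds remain valid with unlimited messages, so they cannot exceed the dynamic diameter times $\sqrt\kappa\log(1/\epsilon)$. Our logarithm *multiplies* the diameter. Bandwidth bounds based on minimum cuts [10] do not capture it either, because our networks have enough capacity once their topology is known.

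In dynamic networks [11], online aggregation is known to be hard when data cannot be duplicated [12], [13]. Separations from the flooding time are also known for $O(\log N)$-bit messages and unknown diameter [14]. We allow duplication, coding, a known flooding time, and unlimited exchange of topology information. Our construction exploits double counting, a familiar difficulty in multipath aggregation [15].

We borrow several ideas. The hard loss builds on Nesterov's chain [16] and on the flat regions used by Woodworth and Srebro [17]. The one-way links in the serverless construction adapt the rotating star of [8]. The entropy argument was suggested by Csirmaz's bound for secret sharing [18]. The matching upper bound is a short application of random linear network coding [19]–[21], included to certify tightness.

### C. Summary of Contributions

- We construct networks of depth $L$ in which every node reaches the server within $\tau$ iterations, yet even a weak approximation of the average requires $\Omega(L\tau)$ iterations (Proposition 1).
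- We show that training pays this delay repeatedly. It requires $\Omega(L\tau\sqrt\kappa\log(1/\epsilon))$ iterations, whatever pipelining, momentum, or gradient tracking is used (Theorem 1).
- We obtain the minimax complexity up to absolute constants, for both fog networks and serverless time-varying networks (Corollaries 1 and 2).
- We prove that exact summation suffers the same delay under arbitrary nonlinear encodings (Theorem 2).

## II. System Model and Problem Formulation

This section describes the network (Sec. II-A), the ML task (Sec. II-B), and the class of algorithms (Sec. II-C).

### A. Network Architecture and Graph Model

A *fog network* is a rooted tree with at most $N$ nodes. The root is the server, the leaves are the devices, and the children of each node form a *cluster*. Leaves may have different depths, which can be equalized with virtual nodes as in [1].

A global iteration processes the layers from the bottom up. Each cluster is given a connected undirected graph and runs $\theta$ synchronous D2D rounds on it. One sampled member then sends an uplink message to the parent. The iteration ends with a broadcast from the server to all nodes.

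The graphs and the sampled members form the *schedule*. The environment chooses it independently of the algorithm's random coins. A node sees its own current neighbors and learns the rest of the schedule only through messages.

**Definition 1.** A schedule has *flooding time at most $\tau$* if every window of $\tau$ consecutive iterations contains a time-respecting path of transmissions from each node to the server.

We also consider *serverless networks*. In each round the environment chooses a connected undirected graph on all nodes, and neighbors exchange messages. The *dynamic diameter is at most $D$* if every window of $D$ rounds contains a time-respecting path from each node to every other node. One designated node produces the output. We still call it the server, but it has no broadcast channel.

### B. Machine Learning Task

The global loss is $F=\sum_v f_v$, where $f_v:\mathbb R^M\to\mathbb R$ is the differentiable loss of node $v$, weighted by its share of the data. Nodes without data have $f_v=0$. In a fog network only devices hold data. As in [1], regularity is imposed on the global loss.

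**Assumption 1.** $F$ is $\mu$-strongly convex and $\eta$-smooth, with $\kappa=\eta/\mu>1$.

Training starts at the origin. With $\mathbf w^*=\arg\min F$, the server must output $\mathbf w$ such that

$$\mathbb E\|\mathbf w-\mathbf w^*\|^2\le\epsilon\|\mathbf w^*\|^2. \tag{1}$$

### C. Algorithms with Bounded Messages

We add a message limit to the linear-span model of [7]–[9].

**Definition 2.** In an *$s$-vector algorithm*, each node has a memory, which is a subspace of $\mathbb R^M$ and is initially $\{0\}$.

1. A node may add $\nabla f_v(\mathbf w)$ to its memory for any $\mathbf w$ in its memory. It may do this any finite number of times between transmissions.
2. A message contains at most $s$ vectors from the sender's memory. They are added to the receiver's memory.
3. A message may also contain arbitrary side information. This can affect the receiver's decisions but does not enlarge its memory.
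4. The output belongs to the server's memory.

Decisions may depend on shared random coins and on a complete description of all the losses.

`MH-FL` is a 1-vector algorithm. Gradient tracking and momentum methods typically need only a constant $s$.

## III. Fundamental Limits of Multi-Stage Hybrid Learning

We first construct the hard clusters (Sec. III-A) and describe how information moves between them (Sec. III-B). We then state the results (Sec. III-C). Proofs are given in the appendices.

### A. Clusters with Two Overlapping Relays

Fix $\theta\ge4$, $L\ge2$, and $m\ge16$. The *core* is a complete $m$-ary tree of depth $L$ rooted at the server. Its $n=m^L$ leaves are the *data devices*, and they have height 0.

The cluster below each internal core node contains its $m$ core children and the following childless helpers:

- a *head*, which is always the sampled member;
- two *proxies* $c^1,c^2$ for each core child $c$, both adjacent to $c$;
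- for $i=1,2$, a path of $\theta-2$ edges from the head to a node called *hub $i$*;
- a path of $\theta-1$ edges from the head to a node adjacent to all $2m$ proxies.

The three paths share only the head. The remaining edges are random. Each core child is independently placed in $S_1$ only, in $S_2$ only, or in both sets, each with probability $1/3$. Hub $i$ is adjacent to $c^i$ exactly when $c\in S_i$.

Every such graph has three properties.

**(G1)** Every member is within $\theta$ hops of the head.

**(G2)** Every core child $c$ is exactly $\theta$ hops from the head, and every shortest path starts with $c$, $c^i$, hub $i$ for some $i$. Thus, within $\theta$ rounds, the core children can influence the head only through the two messages that the hubs send toward it in round 3. We call these the *critical messages*.

**(G3)** The nodes within two hops of hub $i$, and their neighbor lists, are determined by $S_i$. The core children among them are those in $S_i$.

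Each hub must therefore compress its inputs before it can learn which of them the other hub has also received.

### B. Propagation through the Layers

It is convenient to analyze a *relaxed model* that gives the algorithm extra power. Time is divided into *passes*. In each pass, for $\ell=1,\dots,L$ in order, the clusters below the core nodes of height $\ell$ do the following:

1. They draw fresh independent graphs.
2. They run $\theta$ D2D rounds with bounded messages.
3. Their heads simultaneously uplink their *entire states*.

Two further operations are free.

**(F1)** At any time, a node may send its entire state to its descendants.

**(F2)** The members of a cluster may pool their states, except between the uplinks into the cluster and the uplink out of it. For bottom clusters, this excluded interval begins with the pass.

Both network models reduce to the relaxed model (see Appendix A).

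**Lemma 1.** *The construction has the following two realizations.*

*(a) For every $\tau\ge1$, it is realized by a fog network with at most $2\theta\tau m^L$ nodes and flooding time at most $\tau$. Pass $k$ is global iteration $k\tau$.*

*(b) For $\theta=4$ and every $D\ge24L$, it is realized by a serverless network with at most $2Dm^L$ nodes and dynamic diameter at most $D$. Pass $k$ begins after at least $kD/4$ rounds.*

*In both cases, any protocol in which only data devices have inputs can be simulated pass for pass in the relaxed model. There is also a node $o$, called the observer, which is a device in case (a). The states of $o$ and of the server before pass $t+1$ can be computed by the relaxed server after pass $t$. For $s$-vector algorithms, their memories are contained in its memory.*

### C. Theoretical Analysis

#### 1) Delay of averaging

In the *averaging task*, memories are subspaces of $\mathbb R^n$. Data device $v$ starts with the basis vector $\mathbf e_v$, and there are no gradient queries. A vector records the weights that a linear aggregate assigns to the devices. The target direction is $\mathbf u=\mathbf 1/\sqrt n$. We assume

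$$m\ge1152\,s\ln(m+1), \tag{2}$$

which holds for some $m=O(s\log(s+1))$. Appendix B proves the following bound.

**Proposition 1.** *Suppose (2) holds. For any $s$-vector algorithm in the relaxed model, let $g_t$ be the squared norm of the projection of $\mathbf u$ onto the server's memory after $t$ passes. Then $g_0=0$ and*

$$\mathbb E\,g_t^2\le4^{\,t-L/150}.$$

For independent centered inputs of equal variance, $1-g_t$ is the relative mean squared error of the best linear estimate of their average. During the first $L/300$ passes, its expectation is at least $1-2^{-L/300}$. The server therefore does almost no better than outputting zero, although every device reaches it in every pass.

#### 2) Delay of training

A delay in averaging need not slow training by the same factor, since an algorithm could overlap successive aggregations or correct their errors later. Our main theorem rules this out (see Appendix C).

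**Theorem 1.** *Suppose (2) holds, $\kappa>1$, and $0<\epsilon<1/2$. For each network in Lemma 1, there are losses satisfying Assumption 1 with the following property. Any $s$-vector algorithm that achieves (1), in expectation over its coins and the schedule, must run until at least*

$$\frac{L}{1200}\left(\frac{\sqrt{\kappa-1}}{20}\ln\frac1{2\epsilon}-1\right) \tag{3}$$

*passes have begun. Every loss except the observer's is a convex quadratic. If $L\ge300\log_2\kappa$, the observer's loss can also be taken convex.*

**Main takeaways.** Take $\tau=1$. Forwarding tables then reproduces centralized accelerated gradient descent, one step per global iteration. Theorem 1 shows that bounded messages multiply the number of iterations by the order of the depth $L$. This remains true when a message holds $\Theta(m/\log m)$ vectors, which is nearly a full table for one cluster. The accumulation of aggregation errors across layers found in [1] is therefore not specific to linear consensus.

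#### 3) Minimax complexity

The lower bound can be matched on every schedule (see Appendix D).

**Proposition 2.** *On every schedule with flooding time at most $\tau$, an $s$-vector algorithm almost surely delivers the exact sum of the nodes' vectors in $2\tau\lceil\log_{s+1}N\rceil$ iterations. In a serverless network it takes $3D\lceil\log_{s+1}N\rceil$ rounds. The size of its side information does not depend on $M$. Accuracy (1) is reached after $\lceil\sqrt\kappa\ln((\kappa+1)/\epsilon)\rceil$ such sums.*

In the next two statements, the minimax complexity is the least budget within which $s$-vector algorithms can guarantee (1). The guarantee must hold for all networks and schedules with the given parameters, in every dimension, and for all losses satisfying Assumption 1. We assume $\kappa\ge2$ and $\epsilon\le\min\{1/\kappa,\epsilon_0\}$, where $\epsilon_0$ is an absolute constant (see Appendix E).

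**Corollary 1.** *If $\theta\ge4$ and $N\ge\max\{(2\theta\tau)^2,(s+1)^{56}\}$, the minimax number of global iterations over fog networks is*

$$\Theta\!\left(\tau\,\frac{\log N}{\log(s+1)}\,\sqrt\kappa\,\log\frac1\epsilon\right).$$

**Corollary 2.** *If $D\ge\log_2N$ and $N\ge\max\{4D^2,(s+1)^{56}\}$, the minimax number of rounds over serverless networks is*

$$\Theta\!\left(D\,\frac{\log N}{\log(s+1)}\,\sqrt\kappa\,\log\frac1\epsilon\right).$$

In particular, matching table forwarding within a constant factor on every schedule requires $N^{\Omega(1)}$ vectors per message.

#### 4) Arbitrary encodings

Definition 2 excludes quantization, hashing, and other nonlinear encodings. For exact summation, these do not remove the delay (see Appendix F). The group below can be $\mathbb Z_p^M$, so that $\log|\Gamma|$ is the size of one model.

**Theorem 2.** *Let $\Gamma$ be a finite abelian group with $|\Gamma|\ge16$, and let $m\ge28(s+1)L$. In either network of Lemma 1, give the data devices independent uniform inputs in $\Gamma$. Consider any randomized protocol whose D2D messages each take at most $|\Gamma|^s$ values. If the server outputs a guess of the sum before pass $L$ begins, it is wrong with probability at least $1/2$.*

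For $N\ge(2\theta\tau)^2$, take $m=28(s+1)\lceil\log_2N\rceil$ and $L=\lfloor\frac12\log_mN\rfloor$. When $L\ge2$, summation then requires

$$\Omega\!\left(\frac{\tau\log N}{\log((s+1)\log N)}\right)$$

iterations. For $s\ge\log N$, this matches the finite-field version of Proposition 2 when the prime $p$ and the dimension $M$ are large.

**Remark 1.** These are worst-case results, and the constants are not optimized. The factor $L$ in (3) becomes significant only at very large depths, whereas Theorem 2 applies to every $L\ge2$. Particular networks can be much easier. For example, a sufficiently larger D2D budget on the *same* cluster graphs would let the hubs coordinate.

## IV. Conclusion and Future Work

We determined the cost of replacing tables by bounded messages in time-varying networks. For linear-span algorithms, the worst-case cost is a factor $\Theta(\log N/\log(s+1))$ in the whole training time. It arises because relays must compress overlapping sets of inputs before learning the overlap, and this can happen at every layer.

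Three questions remain open. The first is whether the training bound holds for arbitrary encodings. The second is whether the $\log\log N$ gap for exact summation with constant $s$ can be closed. The third is how much of the delay survives when all local losses are uniformly well conditioned, or when parents choose whom to sample.

## Appendix A: Proof of Lemma 1

There are fewer than $2m^{L-1}$ clusters, each with $3m+3\theta-4$ members. Adding the nodes described below gives the stated size bounds.

### PART I: Fog Networks

Add $\theta\tau$ *tail* nodes to each cluster. In iterations $\tau,2\tau,\dots$, use a fresh graph from Sec. III-A and attach each tail node to the head only. In all other iterations, arrange the cluster as a fixed path that starts with the head, continues with the tail nodes, and ends with the other members. By (G1), the flooding time is at most $\tau$.

To simulate this network, let the head emulate the tail nodes during each pass. It obtains their initial states by (F2). The unlimited uplink then gives the parent the states of the head and the tail.

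The next $\tau-1$ iterations contain fewer than $\theta\tau$ D2D rounds. During them, the head's state depends only on those uplinked states and on the broadcasts. The parent can therefore compute all intervening uplinks itself. In particular, the server can compute all intervening broadcasts and distribute them by (F1). The intervening D2D rounds are simulated by (F2). The same argument applies before the first pass, when the heads and tails hold no input information.

The observer is the head of the top cluster.

### PART II: Serverless Networks

Use cycles of $D'=\lceil D/2\rceil$ rounds, with a pass in the last $5L$ rounds of each cycle. Each layer in turn draws fresh graphs, runs four D2D rounds, and has one uplink round. At all other times a cluster keeps its latest graph. The initial graphs are any fixed graphs from Sec. III-A.

Between each head and its parent, insert $D'$ *valve* nodes.

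- In the uplink round, the head and all valve nodes are adjacent to the parent.
- In the $i$th round after it, for $1\le i<D'$, valve nodes $1,\dots,i$ are adjacent to the head and valve nodes $i,\dots,D'$ are adjacent to the parent. The head and parent are not adjacent.

Extend this pattern periodically to all rounds. The whole graph is connected in every round.

Once a valve node has received a message from the head, it does not transmit to the parent until the next uplink round. Hence the parent can emulate each valve node up to the round in which it first meets the head. Its state is then handed to the head by (F1), and it returns with the unlimited uplink. D2D rounds outside the cluster's four designated rounds are simulated by (F2). The observer is the server.

From any starting time, a pass begins within $D'-1$ rounds and carries information from every node to the server in $5L$ rounds. Information travels from a parent to its head in two rounds. It then reaches the whole cluster in five more rounds, using only the nonrandom edges. Thus it reaches all nodes, including the valves, within $7L+1$ rounds.

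The dynamic diameter is therefore at most $D'+12L\le D$. Pass $k$ begins after $kD'-5L\ge kD/4$ rounds. ∎

## Appendix B: Proof of Proposition 1

The proof has three parts. Part I bounds the loss in one cluster. Part II identifies what can leave each subtree. Part III combines the layers.

### PART I: The Loss Caused by an Unknown Overlap

**Lemma 2.** *Let $E_1,\dots,E_m$ be mutually orthogonal subspaces. Fix $\mathbf y_c\in E_c$, and put $\nu_c=\|\mathbf y_c\|^2$ and $\mathbf y=\sum_c\mathbf y_c$. Draw $S_1,S_2$ as in Sec. III-A. For $i=1,2$, let $U_i\subseteq\bigoplus_{c\in S_i}E_c$ have dimension at most $s$ and depend only on $S_i$. Then*

$$\mathbb E\operatorname{dist}^2(\mathbf y,U_1+U_2)\ge\frac1{27}\sum_c\nu_c-\frac29\sqrt{2s\ln(m+1)\sum_c\nu_c^2}.$$

*Proof.* Write $\nu(R)=\sum_{c\in R}\nu_c$ and $I=S_1\cap S_2$. For $\mathbf a\in U_i$, define

$$R_i(\mathbf a)=\{c\in S_i:\langle\mathbf a,\mathbf y_c\rangle\le2\nu_c/3\},$$

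$$\Delta_i=\max_{\mathbf a\in U_i}\big[\nu(R_i(\mathbf a)\cap I)-\nu(R_i(\mathbf a)\setminus I)\big].$$

Take any $\mathbf a_i\in U_i$ and abbreviate $R_i=R_i(\mathbf a_i)$. Bessel's inequality gives

$$\|\mathbf y-\mathbf a_1-\mathbf a_2\|^2\ge\sum_{c:\nu_c>0}\frac{(\nu_c-\langle\mathbf a_1,\mathbf y_c\rangle-\langle\mathbf a_2,\mathbf y_c\rangle)^2}{\nu_c}.$$

If $c\in R_i\setminus I$, the two inner products sum to at most $2\nu_c/3$. If $c\in I\setminus(R_1\cup R_2)$, they sum to more than $4\nu_c/3$. In both cases the summand is at least $\nu_c/9$. The three index sets involved are disjoint, so

$$9\|\mathbf y-\mathbf a_1-\mathbf a_2\|^2\ge\nu(I)+\sum_{i=1}^2\big[\nu(R_i\setminus I)-\nu(R_i\cap I)\big]\ge\nu(I)-\Delta_1-\Delta_2.$$

Now condition on $S_i$, which fixes $U_i$. The sets $R_i(\mathbf a)$ are determined by the positivity patterns of at most $m$ affine functions on a space of dimension at most $s$. There are at most $\sum_{k\le s}\binom mk\le(m+1)^s$ such patterns.

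For $c\in S_i$, let $\xi_c=1$ if $c\in I$ and $\xi_c=-1$ otherwise. Given $S_i$, these are independent uniform signs. Massart's lemma [22] states that, for a finite set $A$ of vectors of norm at most $r$,

$$\mathbb E\max_{\mathbf a\in A}\langle\boldsymbol\xi,\mathbf a\rangle\le r\sqrt{2\ln|A|}.$$

It gives $\mathbb E\Delta_i\le\sqrt{2s\ln(m+1)\sum_c\nu_c^2}$. Since $\mathbb E\nu(I)=\frac13\sum_c\nu_c$, the lemma follows. ∎

### PART II: What Can Leave a Subtree

For a core node $b$, let $\pi_b$ be the coordinate projection onto the data devices in its subtree. For a data device $v$, set $K_v^t=\operatorname{span}(\mathbf e_v)$ for all $t\ge0$. For an internal core node $b$, set $K_b^0=\{0\}$ and, for $t\ge1$,

$$O_b^t=\bigoplus_cK_c^{t-1},\qquad K_b^t=O_b^t+\pi_b(C_1+C_2). \tag{4}$$

Here $c$ ranges over the core children of $b$, and $C_i$ is the span of the vectors in critical message $i$ of pass $t$.

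We claim the following for every internal core node $b$.

1. $\pi_bC_i\subseteq O_b^t+\bigoplus_{c\in S_i}K_c^t$.
2. $K_b^{t-1}\subseteq O_b^t\subseteq K_b^t\subseteq\bigoplus_cK_c^t$.
3. While $b$ has received exactly $t$ uplinks, $\pi_b$ maps into $K_b^t$ the memory of every node that is not a proper descendant of $b$.

We use induction on the height and then on $t$. At height 1, the space $O_b^t$ is the whole range of $\pi_b$ for $t\ge1$, so the claims are immediate.

Let $b$ have height at least 2. Consider the moment just before its core children receive their uplinks in pass $t$. By claim 3 for the children, every member of the cluster has a memory whose image under $\pi_b$ lies in $O_b^t$.

The uplink to child $c$ has $\pi_c$-image in $K_c^t$. For a sibling $c'$, its $\pi_{c'}$-image lies in $K_{c'}^{t-1}$, because its sender is not below $c'$ and the uplinks are simultaneous. Thus the memory of $c$ now has image in $O_b^t+K_c^t$. Anything sent into the cluster by (F1) before its own uplink has image in $K_b^{t-1}$, which lies in $O_b^t$ by the induction on $t$.

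Claim 1 now follows from (G3). Claim 2 follows from claim 1 and the monotonicity of $K_c^t$ in $t$. By (G2), the head's memory after $\theta$ rounds has image in $K_b^t$. Uplinks to $b$ are the only transmissions that leave its proper descendants, and outside data devices have $\pi_b\mathbf e_v=0$. This proves claim 3.

### PART III: Combining the Layers

Let $\mathbf u_b$ be the unit vector that is constant and positive on the data devices below $b$ and zero elsewhere. Then $\mathbf u_b=m^{-1/2}\sum_c\mathbf u_c$. Let $g_b^t$ be the squared norm of its projection onto $K_b^t$.

Fix an internal core node $b$ and $t\ge1$. Condition on the coins, all earlier passes, and the lower layers of pass $t$. This fixes the spaces $K_c^{t-1}$ and $K_c^t$, as well as the states of the cluster members and their ancestors. By (G3), critical message $i$ then depends only on $S_i$.

Let $E_c$ be the orthogonal complement of $K_c^{t-1}$ in $K_c^t$. Let $\mathbf y_c$ be the projection of $\mathbf u_b$ onto $E_c$, and let $U_i$ be the projection of $\pi_bC_i$ onto $\bigoplus_cE_c$. By claim 1, Lemma 2 applies, with $\nu_c=(g_c^t-g_c^{t-1})/m$. Define

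$$A=\frac1m\sum_cg_c^{t-1},\qquad B=\frac1m\sum_cg_c^t,\qquad Q^2=\frac1m\sum_c(g_c^t)^2.$$

Then $A\le B\le Q$, $\sum_c\nu_c=B-A$, and $\sum_c\nu_c^2\le Q^2/m$.

By (4), $g_b^t=B-X$, where $X=\operatorname{dist}^2(\mathbf y,U_1+U_2)\in[0,B-A]$. Lemma 2 and (2) give

$$\mathbb EX\ge\frac{B-A}{27}-\frac Q{108}.$$

Since $(B-X)^2\le B^2-X(A+B)$, we obtain, still conditionally,

$$\mathbb E(g_b^t)^2\le B^2-\frac{B^2-A^2}{27}+\frac{Q(A+B)}{108}\le\frac{53}{54}Q^2+\frac1{27}A^2.$$

Let $G(\ell,t)$ be the maximum of the unconditional $\mathbb E(g_b^t)^2$ over core nodes of height $\ell$. Jensen's inequality applied to $A^2$ yields

$$G(\ell,t)\le\frac{53}{54}G(\ell-1,t)+\frac1{27}G(\ell-1,t-1).$$

The boundary values are $G(0,t)=1$, and $G(\ell,0)=0$ for $\ell\ge1$. By induction,

$$G(\ell,t)\le4^t(107/108)^\ell\le4^{\,t-\ell/150}.$$

By claim 3, the server's memory lies in $K_{\mathrm{server}}^t$, which completes the proof. ∎

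## Appendix C: Proof of Theorem 1

Part I constructs a chain of blocks. Part II shows that reaching each new block requires a fresh averaging. Part III counts the blocks reached.

### PART I: The Hard Losses

For $d\in\mathbb R$ and $\mathbf y\in\mathbb R^n$, define

$$h(d,\mathbf y)=\max_{\alpha,\boldsymbol\beta}\Big\{\alpha d+\langle\boldsymbol\beta,\mathbf y\rangle-\tfrac14(\alpha^2+\|\boldsymbol\beta\|^2)-\tfrac14(|\alpha|+\|\boldsymbol\beta\|)^2\Big\}.$$

This is the conjugate of a $\frac12$-strongly convex function. Hence $h$ is convex and 2-smooth, and its gradient is the maximizer. The subgradient optimality conditions give

$$\nabla h(d,\mathbf 0)=(d,\mathbf 0),\qquad\nabla h(d,\mathbf y)=(0,\mathbf y)\quad\text{if }|d|\le\|\mathbf y\|/2. \tag{5}$$

Fix $\delta\in(0,1]$, put $\Pi=\mathbf I-\mathbf u\mathbf u^\top$, and define the *gate*

$$\psi(\mathbf x,z)=h(\langle\mathbf u,\mathbf x\rangle-z,\ \delta\Pi\mathbf x)-\tfrac{\delta^2}2\|\Pi\mathbf x\|^2.$$

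If $\langle\mathbf u,\mathbf x\rangle^2\le\delta^2\|\mathbf x\|^2/5$, then $|\langle\mathbf u,\mathbf x\rangle|\le\delta\|\Pi\mathbf x\|/2$. So (5) implies

$$\nabla\psi(\mathbf x,0)=\mathbf 0\quad\text{whenever}\quad\langle\mathbf u,\mathbf x\rangle^2\le\tfrac{\delta^2}5\|\mathbf x\|^2. \tag{6}$$

It also gives $\nabla\psi(a\mathbf u,z)=(a-z)(\mathbf u,-1)$.

Let $\gamma=(\eta-\mu)/6$, and let $q\in(0,1)$ solve $\mu q=\gamma(1-q)^2$. Then

$$\ln(1/q)\le\frac{1-q}{\sqrt q}=\sqrt{\frac6{\kappa-1}}. \tag{7}$$

Choose $J$ with $q^{4J}\le\epsilon$. The model $\mathbf w$ consists of blocks $(\mathbf x_j,z_j)\in\mathbb R^n\times\mathbb R$ for $j=1,\dots,J$, and $z_0=1$ is a constant. Give data device $v$ and the observer the losses

$$f_v(\mathbf w)=\frac\gamma2\sum_{j=1}^J\Big(x_{j,v}-\frac{z_{j-1}}{\sqrt n}\Big)^2,$$

$$f_o(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\gamma\sum_{j=1}^J\psi(\mathbf x_j,z_j)+\frac{\gamma(1-q)}2z_J^2.$$

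All other losses are zero.

*Strong convexity.* The device losses sum to

$$\frac\gamma2\sum_j\Big[(\langle\mathbf u,\mathbf x_j\rangle-z_{j-1})^2+\|\Pi\mathbf x_j\|^2\Big].$$

This absorbs the concave terms of the gates, so $F$ is $\mu$-strongly convex.

*Smoothness.* The device losses and the terminal term together have curvature at most $2\gamma$. The gates act on disjoint blocks. Each has curvature at most 4, because the linear map inside $h$ has squared norm at most 2. Hence $F$ is $(\mu+6\gamma)$-smooth, and $\mu+6\gamma=\eta$.

*Local convexity.* If $\delta^2=1/\kappa$, then $\gamma\delta^2\le\mu$, so $f_o$ is itself convex.

*The minimizer.* Set $\mathbf x_j^*=q^{2j-1}\mathbf u$ and $z_j^*=q^{2j}$. At this point, for every $j\le J$,

$$\nabla_{\mathbf x_j}F=q^{2j-2}[\mu q-\gamma(1-q)^2]\mathbf u=\mathbf 0,\qquad\partial_{z_j}F=q^{2j-1}[\mu q-\gamma(1-q)^2]=0.$$

It is therefore $\mathbf w^*$. Its squared block norms are proportional to $q^{4j}$. Consequently, any $\mathbf w$ supported on the first $Z\le J$ blocks satisfies

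$$\|\mathbf w-\mathbf w^*\|^2\ge(q^{4Z}-\epsilon)\|\mathbf w^*\|^2. \tag{8}$$

### PART II: Each Block Requires a Fresh Averaging

Say that gate $j$ *opens* when the observer first queries a point with $\nabla\psi(\mathbf x_j,z_j)\ne\mathbf 0$. Until then, $z_j$ and all later blocks vanish in every memory. Indeed, at a point where these coordinates vanish, only gate $j$ can contribute a gradient in them. Likewise, the first nonzero $\mathbf x_j$-component must be created at a data device.

Let $T_j$ be the first pass at whose beginning some memory has a nonzero $\mathbf x_j$-component. Set $T_j=\infty$ if there is no such pass or if $j>J$. Computation by data devices before the first D2D round counts as preceding the pass. It cannot depend on the new graphs, since their neighbor lists are not random. Thus the $T_j$ are nondecreasing stopping times.

By (G2), a vector created at a data device after the first D2D round cannot reach the head before that pass's uplink. Hence no uplink before pass $T_j$ has a nonzero $\mathbf x_j$-component, and gate $j$ is closed when that pass begins.

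Put

$$P=\max\{0,\lfloor L/150-3-\log_2(1/\delta^2)\rfloor\}.$$

Call index $j$ *slow* if $T_j=\infty$ or $T_{j+1}\ge T_j+P+1$. We claim that, given the history up to the beginning of pass $T_j$, index $j$ is slow with probability at least $1/2$.

Express every query and transmitted vector by its coefficients with respect to the vectors that its node obtained earlier. The losses are fixed, so these coefficients depend only on the coins and on the part of the schedule visible to that node. Run a *shadow execution* with the same coefficients, but with gate $j$ deleted from $f_o$. The two executions agree until gate $j$ opens.

Project the shadow execution onto $\mathbf x_j$. A gradient of $f_v$ projects to a multiple of $\mathbf e_v$. A gradient at the observer projects to $\mu\mathbf x_j$, which is already in its projected memory. The projection is therefore an $s$-vector algorithm for the averaging task. Lemma 1 and Proposition 1 apply to it, with passes counted from $T_j$. Any earlier spreading inside the bottom clusters is covered by (F2).

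If gate $j$ opens before pass $T_j+P$ begins, (6) forces $g_P>\delta^2/5$. This is impossible when $P=0$. Otherwise, Markov's inequality bounds its probability by

$$25\delta^{-4}\,4^{\,P-L/150}\le25/64<1/2.$$

If the gate does not open by then, $T_{j+1}\ge T_j+P+1$. This proves the claim.

### PART III: Counting the Blocks Reached

Take $\delta^2=1/\kappa$ if $L\ge300\log_2\kappa$, and $\delta=1$ otherwise. In both cases,

$$P+1\ge\max\{1,L/300-3\}\ge L/1200.$$

Suppose the algorithm stops after $k$ passes have begun. Its output is supported on the first $Z=|\{j:T_j\le k\}|$ blocks.

Let $r=\lfloor k/(P+1)\rfloor$. If $i$ is the $(r+1)$st slow index, then $T_{i+1}>k$, so $Z\le i$. By Part II, $\mathbb Ei\le2(r+1)$. Inequality (8) and Jensen's inequality now give

$$\mathbb E\|\mathbf w-\mathbf w^*\|^2\ge(q^{8(r+1)}-\epsilon)\|\mathbf w^*\|^2.$$

Thus (1) requires $q^{8(r+1)}\le2\epsilon$. By (7) and $8\sqrt6<20$,

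$$r+1\ge\frac{\sqrt{\kappa-1}}{20}\ln\frac1{2\epsilon}.$$

Since $k\ge r(P+1)\ge rL/1200$, we obtain (3). ∎

## Appendix D: Proof of Proposition 2

The algorithm maintains a set $V$ of non-server nodes, each holding one vector called a *token*. The tokens and an accumulator at the server always add up to the desired sum. Initially the tokens are the inputs. A phase has three steps.

1. For $\tau$ iterations, every D2D or uplink message carries $s$ linear combinations of the sender's token and the vectors it has received in this phase. The coefficients are independent Gaussians. Each combination is labeled with its coefficient vector in $\mathbb R^V$. Let $R_v$ be the span of the labels that node $v$ holds at the end, including that of its own token.
2. For another $\tau$ iterations, descriptions of the spaces $R_v$ are flooded to the server as side information.
3. The server finds a smallest set $V'$ of non-server nodes with $\mathbf 1\in R_{\mathrm{server}}+\sum_{v\in V'}R_v$. Such a set exists because $V$ qualifies. The server broadcasts a corresponding decomposition and adds its own part to the accumulator. Each $v\in V'$ forms its part as a new token, and the old tokens are discarded.

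We show that $|V'|\le|V|/(s+1)$ almost surely. For each non-server node, select a latest transmission in step 1 that starts a time-respecting path to the server. Its receiver is either the server or a node whose selected transmission is strictly later.

Consider the following routing. At its selected transmission, a node forwards all the tokens it holds if there are at most $s$ of them, and otherwise keeps them. Every token ends at the server or in a set $V^*$ of nodes that each keep at least $s+1$ tokens. Hence $|V^*|\le|V|/(s+1)$.

This routing is one assignment of the coding coefficients. Under it, the labels held by $V^*$ and the server have rank $|V|$. Some $|V|\times|V|$ minor of their matrix is therefore a nonzero polynomial in the coefficients. That minor is almost surely nonzero at the Gaussian coefficients, so $V^*$ qualifies in step 3.

After $\lceil\log_{s+1}N\rceil$ phases, no tokens remain outside the server. In a serverless network, each of the three steps takes $D$ rounds.

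For training, use these sums to compute exact gradients for Nesterov's constant-momentum method. The last broadcast of each sum includes the next query point. After $k$ gradients, that method satisfies [16]

$$F(\mathbf w_k)-F(\mathbf w^*)\le\frac{\eta+\mu}2\,e^{-k/\sqrt\kappa}\|\mathbf w^*\|^2.$$

Strong convexity gives $\|\mathbf w_k-\mathbf w^*\|^2\le(\kappa+1)e^{-k/\sqrt\kappa}\|\mathbf w^*\|^2$, as required. ∎

The summation protocol also works over $\mathbb Z_p$ for a prime $p$, with uniform coefficients. By the Schwartz–Zippel lemma, the minor vanishes with probability at most its degree divided by $p$. For large $M$, the side information fits in one additional vector.

## Appendix E: Proof of Corollaries 1 and 2

The upper bounds follow from Proposition 2 and $\epsilon\le1/\kappa$.

For the lower bounds, take $m=(s+1)^{14}$, which satisfies (2), and $L=\lfloor\frac12\log_mN\rfloor$. Then

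$$L\ge2,\qquad m^L\le\sqrt N,\qquad\frac{\log N}{56\log(s+1)}\le L\le\frac{\log_2N}{28}.$$

The networks of Lemma 1 have at most $N$ nodes, and $D\ge24L$ holds in the serverless case. For sufficiently small $\epsilon_0$, expression (3) is $\Omega(L\sqrt\kappa\log(1/\epsilon))$. Lemma 1 converts passes into iterations or rounds.

Finally, an algorithm that violates (1) on average over the random schedule also violates it on some fixed schedule. ∎

## Appendix F: Proof of Theorem 2

Entropies are measured in bits, and $\lambda=\log_2|\Gamma|$. By Lemma 1, we may work in the relaxed model.

### PART I: Information Revealed by One Cluster

**Lemma 3.** *Let $X_1,\dots,X_m$ be independent finite random variables. Let $\sigma_c\in\Gamma$ be a function of $X_c$, and put $\sigma=\sum_c\sigma_c$. Draw $S_1,S_2$ independently of them, as in Sec. III-A. For $i=1,2$, let $Y_i$ be a function of $S_i$ and $(X_c)_{c\in S_i}$ with at most $|\Gamma|^s$ values. Then*

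$$H(\sigma\mid S_1,S_2,Y_1,Y_2)\ge\frac1m\sum_cH(\sigma_c)-\frac{7(s+1)\lambda}m.$$

*Proof.* Put $W_i=(Y_i,\sum_{c\in S_i}\sigma_c)$, which takes at most $|\Gamma|^{s+1}$ values. Fix $S_1,S_2$ and $c\in S_1\cap S_2$, and let $R=(S_1\cap S_2)\setminus\{c\}$. We have

$$\sigma=\sum_{c'\in S_1}\sigma_{c'}+\sum_{c'\in S_2}\sigma_{c'}-\sum_{c'\in R}\sigma_{c'}-\sigma_c.$$

Given $W_1,W_2,X_R$, the variables $\sigma$ and $\sigma_c$ thus determine each other. Moreover, $W_1$ and $W_2$ are independent given $(X_R,X_c)$. Therefore

$$H(\sigma\mid Y_1,Y_2)\ge H(\sigma_c)-I(X_c;W_1,W_2\mid X_R)\ge H(\sigma_c)-\sum_{i=1}^2I(X_c;W_i\mid X_R). \tag{9}$$

Now draw the sets, and choose $c$ uniformly from their intersection when it is nonempty. Given $S_i$ and $R$, the index $c$ is uniform on $S_i\setminus R$, and the function defining $W_i$ is fixed. Independence of the inputs and the chain rule give

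$$\sum_{c\in S_i\setminus R}I(X_c;W_i\mid X_R)\le H(W_i)\le(s+1)\lambda.$$

The set $S_i\setminus R$ has $1+|S_i\setminus S_{3-i}|$ elements, and $\mathbb E[1/(1+\mathrm{Bin}(m,1/3))]\le3/m$. Each mutual information term in (9) therefore contributes at most $3(s+1)\lambda/m$ on average.

The intersection is empty with probability $(2/3)^m\le1/m$. Otherwise $c$ is uniform on $\{1,\dots,m\}$. Averaging (9) proves the lemma. ∎

### PART II: Combining the Layers

For an internal core node $b$, let $X_b$ be the inputs below it and $\sigma_b$ their sum. Let $\mathcal T_b^t$ consist of the coins, the graphs of the first $t$ passes, and all messages exchanged between the proper descendants of $b$ and the other nodes before pass $t+1$.

Define $h_b^t=H(\sigma_b\mid\mathcal T_b^t)$. No uplink precedes the first pass, so $h_b^0=\lambda$.

Let $b$ have height at least 2, and let $t\ge1$. Let $\mathcal P$ consist of:

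- $\mathcal T_c^{t-1}$ for every core child $c$ of $b$;
- the inputs outside the subtree of $b$;
- the graphs of pass $t$ in all clusters other than the one directly below $b$.

Given $\mathcal P$, the $X_c$ are independent and $H(\sigma_c\mid\mathcal P)=h_c^{t-1}$. To see this, fix the coins and graphs. Let $\mathcal R_c$ be the set of inputs for which the subtree below $c$, when fed its recorded incoming messages, produces its recorded uplinks. All incoming messages are determined by earlier recorded uplinks and the outside inputs. So the inputs consistent with $\mathcal P$ form the product $\prod_c\mathcal R_c$. The same argument for the single cut below $c$ shows that $X_c$ is uniform on $\mathcal R_c$ given $\mathcal T_c^{t-1}$ alone.

Given $\mathcal P$, the state of child $c$ before the D2D rounds of pass $t$ is a function of $X_c$. The states of the helpers and ancestors are fixed. By (G3), critical message $i$ is a function $Y_i$ of $S_i$ and $(X_c)_{c\in S_i}$. By (G2), the head's uplink, and hence $\mathcal T_b^t$, is determined by $(\mathcal P,S_1,S_2,Y_1,Y_2)$. Applying Lemma 3 conditionally on $\mathcal P$ gives

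$$h_b^t\ge\frac1m\sum_ch_c^{t-1}-\frac{7(s+1)\lambda}m.$$

Starting at the server with $t=L-1$ and descending to height 1, we obtain

$$h_{\mathrm{server}}^{L-1}\ge\lambda-\frac{7(s+1)(L-1)\lambda}m\ge\frac34\lambda.$$

An output produced before pass $L$ is a function of $\mathcal T_{\mathrm{server}}^{L-1}$. By Fano's inequality, its error probability is at least $3/4-1/\lambda\ge1/2$. ∎
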